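# Maximizing Any Continuous Objective in Interdependent Games Through Weakly Correlated Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the payoff-based learning rule of Marden, Young and Pao, the agents maximize the sum of their payoffs because they become content independently of one another. We ask what they can maximize when these decisions rest on correlated private signals, drawn afresh in each period and unrelated to the game. The agents still have two moods and exchange no messages. We characterize the signal distributions under which such rules can maximize every continuous function of the payoffs, in the long run and in all finite interdependent games. This is possible as soon as it is possible for one objective, the equalization of payoffs. For nondegenerate Gaussian signals with known covariance, the condition is that the graph of nonzero correlations be connected, however weak the correlations are. We also show that coupling the coins of the original rule, with no other change, can make it minimize any normalized monotone norm of the agents' payoff shortfalls. The results are asymptotic and give no bound on the speed of learning.

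## I. Introduction

Payoff-based learning is a way to control a system whose components cannot communicate and do not know how they affect one another. Each component is treated as a player who sees only its own actions and payoffs. The designer looks for a rule, fixed before the game is known, under which the players spend most of their time at a configuration that is best for the system.

The basic result is due to Marden, Young and Pao [1], who built on trial-and-error learning [2], [3]. Each agent is content or discontent, and an agent who reconsiders its mood at payoff $u_i$ becomes content with probability $\epsilon^{1-u_i}$. As $\epsilon\to0$, play in every interdependent game concentrates on the profiles that maximize the sum of payoffs. Later work weakens interdependence by adding one-bit messages [4], obtains finite-time guarantees from such messages [5], [6], and studies agents who depart from the rule [7].

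Two features of this literature prompt the present paper. First, the list of objectives is short. It consists of sums $\sum_i g_i(u_i)$ of transformed payoffs [1], [6], [7], together with a max–min criterion of Yang and Wu that is discussed in [6]. Second, no agent in [1] ever computes a sum. The sum comes from the identity $\prod_i\epsilon^{1-u_i}=\epsilon^{n-\sum_iu_i}$, and hence from the independence of the agents' coins. A common signal is used in [8] to reach correlated play, but the objective there is still the sum. To our knowledge, nobody has asked what dependence does to the objective itself.

A wind farm, the motivating example of [1], shows why the question matters. The operator may want total power to track a target, or the load to be spread evenly, and neither goal is a sum of individual terms. The turbines also stand in the same wind, so any randomness that they take from their sensors will be correlated.

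The contribution of this paper is to show that very little dependence can remove all restrictions on the objective. We keep the dynamics of [1] and let the decision to become content depend on a private signal. Theorem 1 gives a necessary and sufficient condition on the signals for every continuous objective to be learnable by these dynamics in interdependent games. Theorem 2 shows that nondegenerate Gaussian signals meet the condition exactly when their correlation graph is connected. When it is disconnected, even extra moods and finite messages do not suffice (Proposition 6). Theorem 7 describes what the rule of [1] selects when only its coins are coupled. Finally, for planar Gaussian signals with a common component, the designer need not know the strength of the correlation (Proposition 8).

These results differ from the theorem of Bergin and Lipman [9], that suitable mutation rates can select any invariant distribution of the unperturbed process. Their rates may be tailored to the game. Our rules are chosen without knowledge of it.

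## II. Background

A game has agents $N=\{1,\dots,n\}$ with $n\ge2$, finite action sets $\mathcal A_i$, and utility functions $U_i:\mathcal A\to(0,1)$, where $\mathcal A=\prod_i\mathcal A_i$. We write $U(a)=(U_1(a),\dots,U_n(a))$. An *objective* is a function $\Phi:(0,1)^n\to\mathbb R$, not necessarily monotone. A profile is *optimal* if it maximizes $\Phi(U(a))$.

**Definition 1** (Interdependence [1])**.** *A game is interdependent if, for every $a\in\mathcal A$ and every nonempty proper subset $I\subset N$, there are actions $a'_I$ and an agent $i\notin I$ with $U_i(a'_I,a_{-I})\ne U_i(a)$.*

In such a game every agent has at least two actions.

One family of examples will be used twice. In a *two-point game* $G(u,u')$ every agent has actions $0$ and $1$. The profiles $\mathbf 0$ and $\mathbf 1$ yield the payoff vectors $u$ and $u'$. The payoffs of agent $i$ at the remaining profiles differ from one another and from $u_i$ and $u_i'$. This game is interdependent. Indeed, from any profile a nonempty proper coalition can reach at least two profiles, counting the initial one, and it cannot reach both $\mathbf 0$ and $\mathbf 1$. So one of them gives each agent a payoff that the agent receives nowhere else.

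### A. Repeated Games with Signals

In each period $t$ the agents choose a profile $a(t)$. Agent $i$ then observes its payoff $U_i(a(t))$ and a private signal $X_i(t)$, which takes values in some measurable space. The vectors $X(t)=(X_1(t),\dots,X_n(t))$ are independent over time and have a common law $\nu$. They are independent of the agents' private coins, and they neither affect nor reveal the payoffs.

The *long-run frequency* of a profile is

$$\mu(a)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\Pr[a(t)=a].$$

## III. A Payoff Based Algorithm for General Objectives

As in [1], the state of agent $i$ consists of a benchmark action $\bar a_i$, a benchmark payoff $\bar u_i$, and a mood, either content or discontent. A *rule* consists of an experimentation rate $\eta\in(0,1)$ and acceptance functions $f_i(u,x)\in[0,1]$, measurable in the signal $x$.

**Player Dynamics:** Using private coins, each agent chooses an action as follows.

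- A content agent plays $\bar a_i$ with probability $1-\eta$. Otherwise it *experiments* with one of its other actions, chosen uniformly.
- A discontent agent chooses uniformly from $\mathcal A_i$.

**State Dynamics:** Suppose that agent $i$ has played $a_i$ and received $u_i$.

- If it is content and $(a_i,u_i)=(\bar a_i,\bar u_i)$, it stays content.
- Otherwise it takes a *test*. It becomes content if $V_i(t)\le f_i(u_i,X_i(t))$, where $V_i(t)$ is a private uniform number in $(0,1)$, and it becomes discontent if not.

In both cases $(a_i,u_i)$ becomes the new benchmark. The rule of [1] is the case $\eta=\epsilon^c$ and $f_i(u,x)=\epsilon^{1-u}$, with $c\ge n$.

**Definition 2** (Learning an objective)**.** *A scheme is a sequence of rules along which $\eta\to0$ and $\mathbb E f_i(u,X_i)\to0$ for every $i$ and $u$. It learns $\Phi$ if, in every interdependent game, the total long-run frequency of the optimal profiles tends to one.*

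A scheme may depend on $n$, $\Phi$ and $\nu$, but not on the game.

To state the condition on $\nu$, let $\varphi_{ij}$, for $i\in N$ and $1\le j\le J$, be bounded nonnegative measurable functions of agent $i$'s signal. For a partition $\pi$ of $N$ and a tuple $\mathbf j=(j_1,\dots,j_n)$, put

$$P_\pi(\mathbf j)=\prod_{S\in\pi}\mathbb E\prod_{i\in S}\varphi_{ij_i}(X_i).$$

Call the pair $(\pi,\mathbf j)$ *unanimous* if $\pi=\{N\}$ and $j_1=\dots=j_n$.

**Definition 3** (Agreement)**.** *The law $\nu$ permits agreement if, for every $J$ and every $\delta>0$, the functions $\varphi_{ij}$ can be chosen so that $P_\pi(\mathbf j)=1$ for all unanimous pairs and $P_\pi(\mathbf j)\le\delta$ for all other pairs.*

Roughly speaking, $\varphi_{ij}$ is proportional to the probability that agent $i$ reads the symbol $j$ in its signal. On most occasions an agent may read nothing. The condition says that when all agents do read something, they almost always read the same symbol, and that this is far more likely in one period than in a given combination of separate periods.

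The freedom to read nothing is essential. Without it, imperfectly correlated Gaussian signals do not allow near-certain agreement on even one unbiased bit [10]. Definition 3 is a nonnegative relative of Strassen's degeneration of a tensor to a unit tensor [11].

**Theorem 1.** *For any signal law $\nu$, the following are equivalent:*

*(i) Some scheme learns the equalization objective $\Phi_{\rm eq}(u)=-\sum_{i<l}(u_i-u_l)^2$.*

*(ii) The law $\nu$ permits agreement.*

*(iii) Every continuous objective is learned by some scheme.*

**Theorem 2.** *Let $X$ be a Gaussian vector in $\mathbb R^n$ with positive definite covariance $\Sigma$, and let agent $i$ observe $X_i$. Join two agents by an edge when their signals have nonzero covariance. Then the law of $X$ permits agreement if and only if this graph is connected. In particular, if it is connected, every continuous objective is learned by some scheme.*

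The usual strength of a correlation is a poor guide here. A perfectly shared die does not permit agreement. To see this, suppose that $X_1$ takes $r$ values. The matrix with entries $P_{\{N\}}(j,l,\dots,l)$ then has rank at most $r$, whereas Definition 3 with $\delta<1/J$ would give it rank $J$. By contrast, Gaussian signals with all correlations equal to $10^{-6}$ do permit agreement.

## IV. Proof of Theorem 1

The rules that we need do not form regular perturbations, so we replace the resistance trees of [1] by a direct estimate of the long-run frequencies.

### A. Long-Run Frequencies

Fix a rule. For a payoff vector $u$, a nonempty set $S\subseteq N$ and a partition $\pi$, define

$$q_S(u)=\mathbb E\prod_{i\in S}f_i(u_i,X_i),\qquad Q_\pi(u)=\prod_{S\in\pi}q_S(u),\qquad Q(u)=\max_\pi Q_\pi(u).$$

The partitions appear because different sets of agents can become content in different periods. In this section, $y\asymp y'$ means that $y/y'$ lies between positive constants that depend only on $n$ and $|\mathcal A|$.

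**Lemma 3.** *Let the game be interdependent. Suppose that $\eta\le1/(2n)$ and $\mathbb Ef_i(U_i(a),X_i)\le1/(2n)$ for all $i$ and $a$. Then, from every initial state,*

$$\mu(a)\asymp\frac{\eta+Q(U(a))}{\sum_{b\in\mathcal A}\big(\eta+Q(U(b))\big)}.\tag{1}$$

*Proof:* After the first period, the benchmarks are always the latest actions and payoffs. Let $z_a$ be the state in which the latest profile is $a$ and everybody is content.

Call a period *idle* if it begins with everybody content and nobody experiments. Call it *active* otherwise. Idle periods do not change the state. Whether a period is active is independent of its signals and of the numbers $V_i(t)$.

A *cycle* ends whenever a period ends with everybody discontent. The benchmarks are then irrelevant, so the cycles that follow are independent and identically distributed.

*Step 1: A cycle has few active periods.* Given the past and the current actions, the probability that nobody passes a test is at least $1/2$. Hence an active period that begins with everybody content ends with somebody discontent with probability at least $1/2$.

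Now suppose that the discontent set $I$ is nonempty and proper. With probability at least $(1-\eta)^n/(2|\mathcal A|)\ge1/(4|\mathcal A|)$, nobody experiments, $I$ plays the actions $a'_I$ of Definition 1, and nobody passes a test. The discontent set then grows strictly.

It follows that, from any state, the cycle ends within $n$ active periods with probability at least $(4|\mathcal A|)^{-n}$. So from any state the expected number of active periods remaining in the cycle is at most $L=n(4|\mathcal A|)^n$.

*Step 2: The probability $e(a)$ that a cycle visits $z_a$ satisfies $e(a)\asymp Q(U(a))$.* Write $u=U(a)$. Say that agent $i$ *succeeds* in period $t$ if $V_i(t)\le f_i(u_i,X_i(t))$, whether or not it takes a test. All members of $S$ succeed in a given period with probability $q_S(u)$.

For the lower bound, take $\pi=\{S_1,\dots,S_r\}$. Suppose that in the first $r$ periods of the cycle nobody experiments and every discontent agent plays $a_i$. Suppose also that all members of $S_h$ succeed in period $h$, for each $h\le r$. An agent who becomes content then stays content, so $z_a$ is reached before the cycle ends. This event has probability at least $(2|\mathcal A|)^{-n}Q_\pi(u)$.

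For the upper bound, note that the cycle can visit $z_a$ only if every agent succeeds in one of its active periods. For $R\subseteq N$, let $\gamma(R)$ be the maximum, over starting states, of the probability that each member of $R$ succeeds in some active period of the rest of the cycle. Thus $\gamma(\emptyset)=1$.

Consider the first active period in which a member of $R$ succeeds, and the set $S$ of members who do. The event that the cycle lasts until its $t$-th active period is independent of the successes in that period. Summing over $t$ and applying the Markov property gives

$$\gamma(R)\le L\sum_{\emptyset\ne S\subseteq R}q_S(u)\,\gamma(R\setminus S).$$

Iterating, we obtain $e(a)\le\gamma(N)\le(2^nL)^nQ(u)$.

*Step 3: Counting periods.* The expected number of active periods in a cycle in which $a$ is played lies between $1/|\mathcal A|$ and $L$. The expected number of active periods that end in $z_a$ lies between $e(a)$ and $(1+L)e(a)$. Each of the latter is followed by a geometric number of idle periods at $a$, with mean

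$$\frac{(1-\eta)^n}{1-(1-\eta)^n}\in\Big[\frac1{2n\eta},\frac1\eta\Big].$$

The expected number of plays of $a$ per cycle is therefore $\asymp1+Q(U(a))/\eta$. The renewal–reward theorem gives (1). ■

### B. Proof of Theorem 1

We first construct the rules. Fix a continuous $\Phi$ and an integer $k\ge2$. Cut $(0,1)$ into $k$ equal intervals, and let $[u]$ be the midpoint of the interval containing $u$. Apply this notation coordinatewise to vectors. List the $J=k^n$ vectors of midpoints as $g^1,\dots,g^J$, and set

$$w_j=e^{k\Phi(g^j)/n},\qquad\delta_k=J^{-n}\Big(\frac{\min_jw_j}{\max_jw_j}\Big)^n.$$

Given functions $\varphi_{ij}$, define

$$f_i(u,x)=\zeta\sum_{j:\ g^j_i=[u]}w_j\,\varphi_{ij}(x),\tag{2}$$

where $\zeta>0$ is small enough that all the $f_i$ are at most $1/k$. In words, each symbol proposes a payoff vector, and an agent accepts only if the proposal that it reads matches its own payoff.

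**Lemma 4.** *Suppose that $P_\pi(\mathbf j)=d>0$ for all unanimous pairs and $P_\pi(\mathbf j)\le\delta_kd$ for all other pairs. Then, for every payoff vector $u$,*

$$d\zeta^ne^{k\Phi([u])}\le Q(u)\le2d\zeta^ne^{k\Phi([u])}.$$

*Proof:* Expanding the products gives

$$Q_\pi(u)=\zeta^n\sum_{\mathbf j}\Big(\prod_iw_{j_i}\Big)P_\pi(\mathbf j),$$

where the sum runs over the tuples with $g^{j_i}_i=[u_i]$ for all $i$. Exactly one of these tuples is constant, namely the one with $g^j=[u]$. For $\pi=\{N\}$ it contributes $d\zeta^ne^{k\Phi([u])}$. For any $\pi$, the terms that are not unanimous contribute at most

$$\zeta^nJ^n(\max_jw_j)^n\delta_kd=d\zeta^n(\min_jw_j)^n\le d\zeta^ne^{k\Phi([u])}.\qquad■$$

*(ii) implies (iii).* For each $k$, choose the $\varphi_{ij}$ from Definition 3 with $\delta=\delta_k$, so that $d=1$. Use the acceptance functions (2) and any rate satisfying

$$0<\eta\le d\zeta^n(\min_jw_j)^n.\tag{3}$$

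Then $\eta\le Q(u)\le k^{-n}$ for every $u$, so these rules form a scheme. For large $k$, Lemmas 3 and 4 give

$$\mu(a)\asymp\frac{e^{k\Phi([U(a)])}}{\sum_be^{k\Phi([U(b)])}}\tag{4}$$

in every interdependent game. By continuity, $\Phi([U(a)])\to\Phi(U(a))$. The right side of (4) therefore tends to zero whenever $a$ is not optimal.

*(iii) implies (i).* The objective $\Phi_{\rm eq}$ is continuous.

*(i) implies (ii).* Fix $J$ and $\delta\in(0,1)$. Let $J'$ be $J$ plus the number of partitions of $N$. Choose distinct numbers $t_1,\dots,t_{J'}$ in $(0,1)$, and write $\bar t_j=(t_j,\dots,t_j)$. Call a vector *mixed* if its entries are among the $t_j$ and are not all equal.

For a mixed vector $u$, consider a two-point game $G(\bar t_j,u)$ whose remaining payoff vectors are nonconstant. Its only optimal profile is $\mathbf 0$. Along a scheme that learns $\Phi_{\rm eq}$, Lemma 3 gives

$$\frac{\eta+Q(u)}{\eta+Q(\bar t_j)}\to0.$$

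Hence $Q(\bar t_j)$ is eventually positive, $\eta/Q(\bar t_j)\to0$, and $Q(u)/Q(\bar t_j)\to0$. There are finitely many pairs $(j,u)$. So some rule in the scheme satisfies

$$m:=\min_jQ(\bar t_j)>0\quad\text{and}\quad Q(u)\le\delta m\ \text{ for all mixed }u.$$

Now take a partition $\pi\ne\{N\}$, a block $S\in\pi$, and indices $j\ne l$. Exchanging the $S$-coordinates of $\bar t_j$ and $\bar t_l$ produces two mixed vectors $u$ and $u'$, and

$$Q_\pi(\bar t_j)\,Q_\pi(\bar t_l)=Q_\pi(u)\,Q_\pi(u')\le(\delta m)^2.$$

Thus at most one index $j$ has $Q_\pi(\bar t_j)>\delta m$. Discard that index, for each $\pi\ne\{N\}$. At least $J$ indices remain, and each satisfies $q_N(\bar t_j)=Q(\bar t_j)\ge m$. For these indices put

$$\varphi_{1j}=\frac{f_1(t_j,\cdot)}{q_N(\bar t_j)},\qquad\varphi_{ij}=f_i(t_j,\cdot)\quad(i\ge2).$$

Unanimous pairs then have $P_\pi(\mathbf j)=1$, and all other pairs have $P_\pi(\mathbf j)\le\delta m/m=\delta$. This completes the proof. □

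## V. Proof of Theorem 2

We may assume that $X$ has mean zero. For a matrix, the subscript $S$ denotes the principal submatrix indexed by $S$.

### A. Connected Signals

**Lemma 5.** *If the graph of $\Sigma$ is connected, there is a positive diagonal matrix $\Lambda$ for which the matrices $H_S=(\Sigma_S)^{-1}-(\Lambda_S)^{-1}$ have the following properties:*

*(i) $H_S$ is positive definite for every nonempty proper subset $S\subset N$.*

*(ii) $H_N$ is positive semidefinite, and its kernel is spanned by a vector $v$ with no zero entry.*

*Proof:* For $i\ge2$ put $\Lambda_{ii}=\Sigma_{ii}+1/y_i$, where the $y_i>0$ are small. Then $M=(\Lambda-\Sigma)_{\{2,\dots,n\}}$ is positive definite. Let $\sigma=(\Sigma_{i1})_{i\ge2}$, and set $\Lambda_{11}=\Sigma_{11}+\sigma^\top M^{-1}\sigma$. The Schur complement of $M$ in $\Lambda-\Sigma$ is zero. So $\Lambda-\Sigma$ is positive semidefinite, with kernel spanned by $\omega=(1,M^{-1}\sigma)$.

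We claim that the $y_i$ can be chosen so that $\omega$ has no zero entry. Let $Y=\operatorname{diag}(y_i)$, and let $\Sigma^\circ$ be the off-diagonal part of $\Sigma_{\{2,\dots,n\}}$. For small $y$,

$$M^{-1}\sigma=\sum_{r\ge0}(Y\Sigma^\circ)^rY\sigma.$$

Thus $\omega_i$ is a power series in $y$, with one term for each walk from $1$ to $i$ that does not return to $1$. The term is the product of the covariances along the walk and of the variables $y_l$ at the vertices that it enters.

A shortest path from $1$ to $i$ has no chords, so no other walk produces the same monomial. Hence $\omega_i$ is a nonzero analytic function of $y$, and it vanishes only on a null set. This proves the claim.

Since $\omega$ has no zero entry, $\Lambda_S-\Sigma_S$ is positive definite for every nonempty proper $S$. Inversion reverses the order of positive definite matrices. This gives (i) and shows that $H_N$ is positive semidefinite. Finally, $H_N=\Sigma^{-1}(\Lambda-\Sigma)\Lambda^{-1}$, so its kernel is spanned by $v=\Lambda\omega$. ■

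Fix $J$ and $\delta$. For $R,h>0$, put $t_{ij}=Rjv_i$ and

$$\varphi_{ij}(x)=h^{-1}\exp\Big(\frac{t_{ij}^2}{2\Lambda_{ii}}\Big)\,\mathbf 1\{t_{ij}\le x\le t_{ij}+h\}.$$

For a tuple $\mathbf j$, let $\xi$ be the vector with entries $\xi_i=j_iv_i$. The Gaussian density is continuous, so

$$\lim_{h\to0}\ \mathbb E\prod_{i\in S}\varphi_{ij_i}(X_i)=c_S\exp\Big(-\frac{R^2}{2}\,\xi_S^\top H_S\,\xi_S\Big),$$

where $c_S>0$ is the normalizing constant of the density of $X_S$.

If $S$ is proper, the quadratic form is positive, because $\xi_S\ne0$. If $S=N$, it vanishes exactly when $\xi$ is a multiple of $v$, that is, when $\mathbf j$ is constant. So, letting first $h\to0$ and then $R\to\infty$, we find that $P_\pi(\mathbf j)$ tends to $c_N$ for unanimous pairs and to zero for all others.

Choose $R$ large and then $h$ small, and divide each $\varphi_{1j}$ by $P_{\{N\}}(j,\dots,j)$. The resulting functions satisfy Definition 3.

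### B. Disconnected Signals

If the graph is disconnected, then $X_S$ is independent of $X_{N\setminus S}$ for some nonempty proper $S$. In that case $P_{\{N\}}=P_{\{S,N\setminus S\}}$, so Definition 3 fails for every $\delta<1$. This completes the proof of Theorem 2. □

A routine counting argument shows that this failure is not peculiar to rules with two moods.

In a *$K$-state rule*, agent $i$ has states $\mathcal A_i\times\{1,\dots,K\}$ and plays the first component of its state. It draws its next state privately, from a distribution that may depend on its utility function, its signal, and the current states of all agents. It draws its initial state privately, from a distribution that may depend on its utility function. Such rules allow finite messages. On fixed action sets they include the rules of Section III for a suitable $K$, since a benchmark payoff can be stored as an index into the range of $U_i$.

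**Proposition 6.** *Suppose that $X_S$ and $X_{N\setminus S}$ are independent for some nonempty proper $S$. Then there is a continuous, strictly increasing objective with the following property. For no $K$ does a sequence of $K$-state rules make the frequency of the optimal profiles tend to one in all two-point games.*

*Proof:* Fix $K$. Let $M=(2K)^n$ be the number of joint states, and put $T=(2M)^{M-1}$. Consider two-point games $G_{pq}$, for $1\le p,q\le m$, in which the utility functions in $S$ depend only on $p$ and the others only on $q$. Say that a rule *realizes* a sign matrix $B$ on these games if $\mu(\mathbf 0)>1-1/T$ whenever $B_{pq}=+1$, and $\mu(\mathbf 1)>1-1/T$ whenever $B_{pq}=-1$.

By independence, each transition probability and each initial probability is the product of a function of $p$ and a function of $q$. Modify the chain so that in each period it restarts from its initial law with a small probability. Its stationary law is then an Abel mean of the original chain, and so it is close to the long-run law. Next perturb the factors slightly to make them positive. The finitely many strict inequalities above persist.

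By the Markov chain tree theorem [12], the stationary probability of a state is proportional to the sum, over spanning trees directed toward it, of the product of the transition probabilities on the tree. There are $M^{M-1}$ rooted trees. Each product expands into $2^{M-1}$ terms of the form $\alpha_\tau(p)\beta_\tau(q)$. Of these $T$ terms, the largest has share at least $1/T$, so the profile played at its root determines $B_{pq}$.

The largest term is identified by comparing $\alpha_\tau(p)/\alpha_{\tau'}(p)$ with $\beta_{\tau'}(q)/\beta_\tau(q)$ for all $\tau,\tau'$. For each pair $\tau,\tau'$, the outcomes are determined by an ordering of $2m$ numbers. Hence at most $((2m)!)^{T^2}$ matrices can be realized, over all rules and all such families of games. This is less than $2^{m^2}$ for large $m$. Choose a matrix $B^K$ that cannot be realized.

Number the agents so that $1\in S$ and $2\notin S$. Choose disjoint open intervals $I_1,I_2,\dots$ in $(1/4,1/2)$. In $I_K$ choose distinct points $r_p$, one for each row of $B^K$. Let $\psi$ be a sum of cone-shaped bumps of slope $1/2$ with disjoint supports, one inside $I_K^2$ at each point $(r_p,r_q)$, with sign $B^K_{pq}$. Then

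$$\Phi(u)=\sum_iu_i+\psi(u_1,u_2)$$

is continuous and strictly increasing.

For each $K$, let $G_{pq}=G(u,u')$ with

$$u=(r_p,r_q,\tfrac12,\dots,\tfrac12),\qquad u'=(r_p+\tfrac14,r_q-\tfrac14,\tfrac12,\dots,\tfrac12).$$

Take the remaining payoffs below $1/(4n)$ and independent of $p$ and $q$. The unique optimal profile is $\mathbf 0$ if $B^K_{pq}=+1$, and $\mathbf 1$ otherwise. A successful sequence of $K$-state rules would therefore realize $B^K$, which is impossible. ■

## VI. Relaxing Independence in the Original Algorithm

The schemes above are designed for their signals. We now leave the rule of [1] as it is and only couple its coins. Let each $X_i$ be uniform on $(0,1)$, with an arbitrary joint law that does not depend on $\epsilon$. Take

$$\eta=\epsilon^c\quad(c\ge n),\qquad f_i(u,x)=\mathbf 1\{x\le\epsilon^{1-u}\}.\tag{5}$$

Each agent, viewed alone, follows exactly the rule of [1].

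Call $x_i=1-u_i$ the *shortfall* of agent $i$. For $x\in[0,\infty)^n$, let $x_S$ be $x$ with the coordinates outside $S$ set to zero. Call the joint law *regular* if

$$\lambda(x)=\lim_{\epsilon\to0}\frac{\ln\Pr[X_i\le\epsilon^{x_i}\text{ for all }i]}{\ln\epsilon}$$

exists in $[0,\infty]$ for every $x$. This exponent was introduced in extreme value theory by Wadsworth and Tawn [13]. The construction in part (iii) below follows its description through limit sets [14].

A *gauge* is a nondecreasing, positively homogeneous function $\Gamma:[0,\infty)^n\to[0,\infty)$ that equals $1$ at each coordinate unit vector and satisfies $\Gamma(x+y)\le\Gamma(x)+\Gamma(y)$ whenever $x$ and $y$ have disjoint supports. Every monotone norm that gives the coordinate unit vectors length one is a gauge. In particular, so is every $\ell_p$ norm.

**Theorem 7.** *Let the agents use (5) in an interdependent game, and let $\epsilon\to0$.*

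*(i) For every joint law, if $\liminf\mu(a)>0$, then no profile gives every agent a higher payoff than $a$.*

*(ii) For a regular law, put $\Gamma(x)=\min_\pi\sum_{S\in\pi}\lambda(x_S)$. The total frequency of the profiles that minimize $\Gamma(\mathbf 1-U(a))$ tends to one.*

*(iii) The functions $\Gamma$ that arise in (ii) are exactly the gauges.*

*Proof:* The partition into singletons shows that $Q(u)\ge\epsilon^n\ge\eta$. So for small $\epsilon$, Lemma 3 gives $\mu(a)\asymp Q(U(a))/\max_bQ(U(b))$. For a regular law we have $Q(u)=\epsilon^{\Gamma(\mathbf 1-u)+o(1)}$, and (ii) follows.

For (i), suppose that $b$ is better than $a$ for everybody. Let $x=\mathbf 1-U(a)$. Then $\mathbf 1-U(b)\le\rho x$ for some $\rho\in(0,1)$. Let $F(s)$ be the value of $Q(U(a))$ at $\epsilon=e^{-s}$. At the same $\epsilon$ we have $Q(U(b))\ge F(\rho s)$.

If $\liminf\mu(a)>0$, there is therefore a $\kappa>0$ with $F(s)\ge\kappa F(\rho s)$ for all large $s$. The function $F$ is positive and nonincreasing, so iteration bounds it below by a negative power of $s$. This contradicts $F(s)\le e^{-sx_1}$.

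For (iii), note that $\lambda$ is nondecreasing and homogeneous, and equals $1$ at the unit vectors. These properties pass to $\Gamma$, which is finite because $\Gamma(x)\le\sum_ix_i$. If $x$ and $y$ have disjoint supports, restrict an optimal partition for $x$ to the support of $x$, and one for $y$ to its complement. Their union shows that $\Gamma(x+y)\le\Gamma(x)+\Gamma(y)$.

Conversely, let $\Gamma$ be a gauge. List as $\theta^1,\theta^2,\dots$ the vectors $r/\Gamma(r)$, where $r$ has positive rational entries. Let $Y=E\theta$, where $E$ is a standard exponential variable and, independently, $\theta=\theta^k$ with probability $2^{-k}$. Then

$$\Pr[Y\ge sx]=\sum_k2^{-k}\exp\Big(-s\max_i\frac{x_i}{\theta^k_i}\Big).$$

Each maximum is at least $\Gamma(x)$, by monotonicity and homogeneity. For the reverse bound, let $S$ be the support of $x$, and choose $r$ with $x\le r\le(1+\delta)x+\delta\mathbf 1_{N\setminus S}$. The corresponding maximum is at most $\Gamma(r)\le(1+\delta)\Gamma(x)+n\delta$. Hence

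$$\Pr[Y\ge sx]=e^{-s\Gamma(x)+o(s)}.$$

In particular, the continuous, strictly decreasing functions $F_i(y)=\Pr[Y_i\ge y]$ satisfy $-\ln F_i(y)\sim y$. Put $X_i=F_i(Y_i)$, which is uniform. For every $\delta\in(0,1)$ and all large $s$, the event that $X_i\le e^{-sx_i}$ for all $i$ lies between the events $\{Y\ge(1+\delta)sx\}$ and $\{Y\ge(1-\delta)sx\}$. So $\lambda=\Gamma$. By subadditivity, the minimum over partitions in (ii) also equals $\Gamma$. ■

Two special cases show how differently the two directions of dependence act.

- **Negative dependence changes nothing.** Suppose that $\Pr[X_i\le t_i\text{ for all }i]\le\prod_it_i$ for all $t\in[0,1]^n$. Then $Q(u)=\epsilon^{n-\sum_iu_i}$, and the sum of payoffs is still maximized. The agents avoid the dependence by becoming content in different periods.
- **A rare common shock changes the objective completely.** Suppose that all the coins coincide with some fixed probability, however small, and are otherwise independent. Then $\Gamma(x)=\max_ix_i$, and the agents maximize the payoff of the worst-off agent.

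Thus weak Pareto optimality survives every coupling of the coins, while maximization of the sum does not.

## VII. Illustrative Examples

### A. Prisoner's Dilemma

Consider the following interdependent game, in which exploitation yields a larger total than cooperation:

| | C | D |
|---|---|---|
| C | 0.5, 0.5 | 0.2, 0.95 |
| D | 0.95, 0.2 | 0.3, 0.3 |

Let both agents use (5). Obtain their coins by applying the normal distribution function to standard Gaussian variables with correlation $\rho\in[0,1)$. For $x_1\ge x_2$, Laplace's method gives the known exponent [13]

$$\Gamma(x)=\lambda(x)=\begin{cases}\dfrac{x_1+x_2-2\rho\sqrt{x_1x_2}}{1-\rho^2}&\text{if }x_2\ge\rho^2x_1,\\[2mm]x_1&\text{otherwise.}\end{cases}$$

At $(C,C)$ this equals $1/(1+\rho)$, and at $(D,D)$ it is larger. At the two asymmetric profiles it equals $(0.85-0.4\rho)/(1-\rho^2)$ for $\rho\le1/4$, and $0.8$ for $\rho>1/4$. By Theorem 7, play concentrates on the asymmetric profiles when $\rho<1/4$, and on cooperation when $\rho>1/4$. Neither agent's own rule has changed.

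### B. Wind Farms

Let $u_i$ be the normalized power of turbine $i$, and assume that the resulting game is interdependent. An operator who wants total power $P$, shared evenly, might choose

$$\Phi(u)=-\Big(\sum_iu_i-P\Big)^2-\sum_{i<l}(u_i-u_l)^2.$$

Theorem 2 applies if the turbines observe suitably correlated Gaussian noise, but its construction uses the exact covariance. This requirement disappears if each turbine measures a fluctuation in the plane. As an idealization, let

$$X_i=\sigma Z+\sigma_iZ_i,\tag{6}$$

where $Z,Z_1,\dots,Z_n$ are independent standard Gaussian vectors in $\mathbb R^2$. Here $\sigma Z$ is a common gust, assumed not to affect the payoffs, and $\sigma_iZ_i$ is local noise.

**Proposition 8.** *For every continuous objective, there is one scheme that learns it under (6) for all values $\sigma,\sigma_1,\dots,\sigma_n>0$.*

*Proof:* Take $k$, $J$, $w_j$ and $\delta_k$ as in Section IV-B, and set $R=J\sqrt{k\ln(1/\delta_k)}$. Let $\varphi_{ij}$ be the indicator of the disc of radius $1/R$ centered at $R(\cos\theta_j,\sin\theta_j)$, where $\theta_j=2\pi j/J$. Use the acceptance functions (2) with

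$$\eta=\zeta^n(\min_jw_j)^ne^{-R^3}.$$

None of these choices involves the variances.

Now fix the variances. In the rest of the proof, constants may depend on them. Put $h_i=\sigma_i^{-2}$ and $h_S=\sum_{i\in S}h_i$. In each planar coordinate, the inverse covariance matrix of $X_S$ has entries

$$h_i\mathbf 1\{i=l\}-\frac{\sigma^2h_ih_l}{1+\sigma^2h_S}.$$

At the centers of the discs selected by $\mathbf j$, the density of $X_S$ is therefore proportional to $\exp(-R^2F_S/2)$, where

$$F_S=\frac{h_S+\sigma^2\sum_{i,l\in S}h_ih_l\big(1-\cos(\theta_{j_i}-\theta_{j_l})\big)}{1+\sigma^2h_S}.$$

The density varies by a bounded factor over the discs. Hence

$$P_\pi(\mathbf j)\asymp R^{-2n}\exp\Big(-\frac{R^2}2\sum_{S\in\pi}F_S\Big).$$

By rotational symmetry, all unanimous pairs have the same value $d$. The function $h\mapsto h/(1+\sigma^2h)$ is strictly subadditive, and $1-\cos(\theta_j-\theta_l)\ge8/J^2$ for $j\ne l$. So for every other pair, $\sum_SF_S$ exceeds its unanimous value by at least $b/J^2$, for a constant $b>0$. For such pairs,

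$$P_\pi(\mathbf j)/d=O\big(\delta_k^{\,bk/2}\big),$$

which is at most $\delta_k$ for large $k$. Also $d\ge e^{-R^3}$ for large $k$, so (3) holds. Lemmas 3 and 4 now give (4), and the conclusion follows as before. ■

The turbines thus need no model of their wakes, no messages, and no estimate of how strongly their measurements are related. The price is time. These schemes wait for signals far in the Gaussian tails, so they establish what can be learned rather than a practical controller. We leave open how fast a given objective can be learned at a given correlation.
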